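# Which solution does maximum likelihood learning of Gaussian RBMs on the Stiefel manifold reach?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karakida, Okada and Amari trained restricted Boltzmann machines (RBMs) along geodesics of the Stiefel manifold. For Gaussian-Gaussian RBMs with layers of equal size, they stated that the only stable solution is the maximum likelihood (ML) solution. We determine all stable solutions, for every covariance matrix and every admissible number of hidden units. Their statement holds exactly when one spectral inequality does, and the strict form of this inequality gives convergence from almost every initial point. We then find the solution that learning selects. From small random weights in high dimension, it stops when the *mean of the remaining eigenvalues* falls to the model variance, whereas the ML solution keeps every eigenvalue above that variance. One extra term in the update restores almost sure convergence to the exact ML solution for all data.

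## 1 Introduction

A restricted Boltzmann machine (RBM) is a two-layer generative model whose likelihood is usually expensive to evaluate. Karakida, Okada and Amari [1] observed that, with Gaussian visible units, the likelihood becomes tractable if the weight matrix has the form $W=DA$, where $D$ is diagonal and $A$ has orthonormal rows. They supported their geodesic learning rule with a proposition on the Gaussian-Gaussian RBM with $M$ hidden and $N$ visible units. It says that, for $M=N$, the stable equilibrium is the principal component solution of unconstrained ML learning [2, 3]. For $M<N$, they mention local minima without describing them. Their analysis is local, so it does not say where the algorithm goes.

When $D$ is fixed, the rule is a discretization of Brockett's flow, whose global behavior is well understood [4]. Learning $D$ changes the problem. Levin, Kileel and Boumal [5, Prop. 2.10] showed that a singular value parametrization can create local minima, for some cost functions, wherever singular values vanish or coincide. That result does not decide whether a given likelihood has such minima, or whether learning reaches them.

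We answer both questions for the algorithm of [1].

- Theorem 1 lists all stable equilibria and gives a sharp threshold for global convergence. It also shows that the proposition of [1] needs an extra hypothesis, even for $M=N$.
- Theorem 2, our main result, gives the number of components learned from small random weights. For $M=N$, learning asymptotically selects the *worst* stable equilibrium.
- Theorem 3 shows that weights of any admissible initial size can collapse to zero.
- Theorem 4 gives a modified rule that converges to the ML solution without any assumption on the data.

The proof of Theorem 2 describes learning as a race between dormant units. This idea comes from work on saddle-to-saddle dynamics [6, 7]. The new difficulty is that each winner rotates all other units, and that the race must be followed through a number of rounds proportional to $N$. The term added in Theorem 4 is adapted from Möller's objective for principal component analysis [8]; see [9] for the square case.

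## 2 Geodesic ML learning on the Stiefel manifold

### 2.1 Gaussian-Gaussian RBM

As in [1], the data are centered with covariance $C$, the biases are zero, and $M\le N$. The model is

$$p(\mathbf h,\mathbf v)\propto\exp\Big(-\frac{|\mathbf h|^2}{2s^2}-\frac{|\mathbf v|^2}{2\sigma^2}+\frac{\mathbf h^TW\mathbf v}{s\sigma}\Big).$$

Its visible marginal is Gaussian with precision $(I-W^TW)/\sigma^2$. Replacing $C$ by $C/\sigma^2$ and the learning constant $\epsilon$ by $\epsilon\sigma^2$, **we set $\sigma=1$ throughout**. Up to a constant, the negative log-likelihood is

$$L=-\tfrac12\operatorname{Tr}(WCW^T)-\tfrac12\ln\det(I-W^TW).$$

It depends only on $W^TW$. By the singular value decomposition, the constraint $W=DA$ therefore leaves the minimum value unchanged.

Let $a_1,\dots,a_M$ be the rows of $A$, written as column vectors. Put $D=\operatorname{diag}(d_i)$ and $\theta_i=a_i^TCa_i$. Then

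$$L=\sum_{i=1}^M f(d_i,\theta_i),\qquad f(d,\theta)=-\tfrac12d^2\theta-\tfrac12\ln(1-d^2).$$

With $[X,Y]=XY-YX$, we study the simultaneous updates

$$a_i\leftarrow\exp\big(\tfrac\epsilon2[C,P]\big)a_i,\qquad P=\sum_{j=1}^M\nu_ja_ja_j^T,\tag{1}$$

$$d_i\leftarrow d_i+\epsilon d_i\Big(\theta_i-\frac1{1-d_i^2}\Big),\tag{2}$$

where $\nu_j=d_j^2+\beta(1+\theta_j)$. For $\beta=0$, these are rules (12) and (13) of [1]. We take $\beta=0$ in Theorems 1–3 and $\beta>0$ in Theorem 4.

Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_i$. Fix $\Lambda>\max(\lambda_1,1)$. Our standing assumptions are

$$d(0)\in B:=\{d:\ d_i^2<1-1/\Lambda\text{ for all }i\},\qquad 0<\epsilon\le\frac1{8\Lambda^2},\qquad0\le\beta\le\frac1{2\Lambda}.$$

Every normalizable initial model is covered by a large enough $\Lambda$.

### 2.2 Convergence of the iteration

We use *stable* in the sense of Lyapunov, since even the global minima need not be isolated. Put

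$$L_\beta=L-\frac\beta4\sum_{i=1}^M(1+\theta_i)^2.$$

A *second-order point* is a critical point of $L_\beta$ with positive semidefinite Hessian. The first lemma applies the standard arguments of [10, 11, 12].

**Lemma 1.** *Every orbit of (1, 2) keeps $d\in B$ and converges to a critical point of $L_\beta$, and $L_\beta$ does not increase along it. For almost every initial point, the limit is a second-order point. An equilibrium is stable if and only if it is a local minimum. In that case, all nearby orbits have limits with the same value of $L_\beta$.*

*Proof.* For fixed $\theta_i$, the right side of (2) is odd in $d_i$ and has derivative at least $1-2\epsilon\Lambda^2>0$. It moves the endpoints $\pm\sqrt{1-1/\Lambda}$ inward. Hence $B$ is invariant, the signs of the $d_i$ are preserved, and no equilibrium lies on the boundary.

Complete $A$ to $Q\in O(N)$ by adding rows. Along a geodesic $(Qe^{tX},d+te)$, with $X$ skew, we have $\theta_i'=(Q[X,C]Q^T)_{ii}$. Also $\partial L_\beta/\partial\theta_i=-\nu_i/2$. It follows that (1, 2) is geodesic gradient descent for $L_\beta$ on $O(N)\times B$, with the Frobenius metric and step $\epsilon$. Moreover,

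$$L_\beta''=\sum_i\Big\{e_i^2\Big(\frac{1+d_i^2}{(1-d_i^2)^2}-\theta_i\Big)-2d_ie_i\theta_i'-\frac{\nu_i}2\theta_i''-\frac\beta2(\theta_i')^2\Big\}.\tag{3}$$

We have $\nu_i\le2$ and $|\theta'|\le\|[X,C]\|_F\le\Lambda\|X\|_F$. The sum $\sum_i|\theta_i''|$ is at most the nuclear norm of $[X,[X,C]]$, hence at most $2\Lambda\|X\|_F^2$. Thus $|L_\beta''|\le4\Lambda^2(\|X\|_F^2+|e|^2)$, and each step lowers $L_\beta$ by at least $\frac\epsilon2|\nabla L_\beta|^2$. In particular, accumulation points are critical.

Near a critical point with value $L^*$, the Łojasiewicz inequality gives $|L_\beta-L^*|^{1-p}\le K|\nabla L_\beta|$ for some $p\in(0,1/2]$. Consider a step that starts there and ends with $L_\beta\ge L^*$. Its length is at most a constant times the decrease of $(L_\beta-L^*)^p$. Summing these bounds shows that an orbit converges to any of its accumulation points, and that local minima are stable. The inequality also shows that nearby critical points have value $L^*$. An orbit starting below $L^*$ must therefore leave a fixed neighborhood, so all other equilibria are unstable.

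At a critical point, the Jacobian of the update is $I-\epsilon\operatorname{Hess}L_\beta$, which is invertible. Each component of $O(N)\times B$ contains a critical point: take $d=0$ and an eigenbasis for $Q$. By analyticity, the Jacobian is invertible almost everywhere, so preimages of null sets are null.

Suppose the Hessian at a critical point has a negative eigenvalue. By the center-stable manifold theorem, the orbits that stay in a small neighborhood lie on a submanifold of positive codimension. Countably many such neighborhoods cover all these critical points. The orbits converging to them thus start in a countable union of null sets. □

**Lemma 2.** *At a second-order point, $d_i^2=1-1/\max(\theta_i,1)$ for every $i$. If $r$ of the numbers $\nu_i$ are positive, the corresponding $a_i$ are eigenvectors of $C$ with eigenvalues $\lambda_1,\dots,\lambda_r$, in some order.*

*Proof.* By (2), either $d_i=0$ or $d_i^2=1-1/\theta_i$. In the first case, (3) requires $\theta_i\le1$. This proves the first claim. Consequently $\nu_i$ is a function of $\theta_i$, and this function is strictly increasing wherever it is positive.

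Put $H=QCQ^T$, and set $\nu_j=0$ for $j>M$. The condition $[C,P]=0$ reads $(\nu_i-\nu_j)H_{ij}=0$. Suppose that $\nu_i>0$ and $H_{ij}\ne0$ for some $j\ne i$. Then $\nu_j=\nu_i$, so $j\le M$ and $\theta_j=\theta_i$. Rotating $a_i,a_j$ through an angle $t$ changes these two variances to $\theta_i\pm H_{ij}\sin2t$. If we also move $d_i$ at speed $e$, then (3) gives

$$L_\beta''=O(e^2)-4d_ieH_{ij}-4\beta H_{ij}^2.$$

For $\beta>0$, this is negative at $e=0$. For $\beta=0$, we have $d_i\neq0$, and it is negative for a small $e$ of suitable sign. This contradiction shows that every $a_i$ with $\nu_i>0$ is an eigenvector.

Suppose that a unit eigenvector $u$, orthogonal to all these $a_i$, has eigenvalue $\lambda>\theta_i$ for one of them. A rotation in the plane of $a_i$ and $u$ gives $L_\beta''=-\nu_i(\lambda-\theta_i)<0$, which is again impossible. □

We will also need the linearization at the point $a_i=\pm u_i$, $d_i^2=1-1/\max(\lambda_i,1)$. Write $Q=e^XQ^*$, where the rows of $Q^*$ are the $\pm u_i$. To first order, $H_{ij}=(\lambda_j-\lambda_i)X_{ij}$ for $i\ne j$, and $\theta_i=\lambda_i$. The linearized update is therefore diagonal in the coordinates $X_{ij}$ ($i\le M$, $i<j\le N$) and $d_i$. Its multipliers are

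$$1-\tfrac\epsilon2(\nu_i-\nu_j)(\lambda_i-\lambda_j),\qquad 1-2\epsilon\lambda_i(\lambda_i-1)\ \ (\lambda_i>1),\qquad1-\epsilon(1-\lambda_i)\ \ (\lambda_i\le1).\tag{4}$$

## 3 Global analysis of Gaussian-Gaussian RBM

Let $k$ be the number of eigenvalues larger than $1$, and put $\bar r=\min(M,k)$. The unconstrained ML solution keeps the first $\bar r$ principal components [2]. For $M=N$ and distinct eigenvalues different from $1$, the proposition of [1] asserts the same for the stable equilibria of (1, 2). We will see that the constrained dynamics is governed by the tail means

$$m_r=\frac{\lambda_{r+1}+\dots+\lambda_N}{N-r}\qquad(0\le r<N),$$

which do not increase with $r$.

### 3.1 Stable equilibria

For $0\le r\le\bar r$, let $\mathcal E_r$ be the set of $(A,d)$ that satisfy, after relabeling the units,

$$Ca_i=\lambda_ia_i,\quad d_i^2=1-1/\lambda_i\quad(i\le r),\qquad\qquad d_j=0,\quad\theta_j\le1\quad(r<j\le M).$$

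We call the first $r$ units *active* and the others *dormant*. Define $\psi(\theta)=\frac12(\theta-1-\ln\theta)$ for $\theta>1$, and $\psi(\theta)=0$ otherwise. On $\mathcal E_r$ we have $L=-\sum_{i\le r}\psi(\lambda_i)$.

**Theorem 1.** *Let $\beta=0$, and let $C$ and $M\le N$ be arbitrary.*

*(a) The global minima form the set $\mathcal E_{\bar r}$. The other stable equilibria are exactly the points of $\mathcal E_r$, $r<\bar r$, at which every dormant unit has $\theta_j<1$. For a given $r<\bar r$, such points exist if and only if $m_{N-M+r}<1$.*

*(b) Almost every orbit converges to a point of some $\mathcal E_r$.*

*(c) Let $k\ge1$. All stable equilibria are ML solutions if and only if*

$$m_{N-M+\bar r-1}\ge1.\tag{5}$$

*If (5) is strict, almost every orbit converges to an ML solution. If (5) fails, a nonempty open set of initial points leads to suboptimal limits.*

*Proof.* By Lemma 2, every second-order point lies in some $\mathcal E_r$. With Lemma 1, this gives (b).

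We have $\min_df(d,\theta)=-\psi(\theta)$, and $\psi$ is convex and nondecreasing. By Ky Fan's inequalities, the variances along any $r$ orthonormal vectors are weakly majorized by $(\lambda_1,\dots,\lambda_r)$ [13]. Therefore, at every $(A,d)$,

$$\sum_{i\le r}f(d_i,\theta_i)\ge-\sum_{i\le r}\psi(\lambda_i)\qquad(r\le M).\tag{6}$$

For $r=M$, equality holds on the nonempty set $\mathcal E_{\bar r}$ and fails on $\mathcal E_0,\dots,\mathcal E_{\bar r-1}$. This identifies the global minima.

Now take a point of $\mathcal E_r$ with $r<\bar r$. If all dormant units have $\theta_j<1$, their terms $f(d_j,\theta_j)$ are nonnegative in a neighborhood. By (6), the point is a local minimum.

Suppose instead that a dormant unit has $\theta_j=1$. The largest eigenvalue of $C$ on the orthogonal complement of the active vectors is $\lambda_{r+1}>1$. A Rayleigh quotient has no local maxima other than its global ones. Hence an arbitrarily small rotation of this complement makes $\theta_j>1$, without changing $L$. A small nonzero $d_j$ then lowers $L$, so the point is unstable.

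The mean of the $M-r$ dormant variances is at least the mean of the $M-r$ smallest eigenvalues, which is $m_{N-M+r}$. Conversely, every real symmetric matrix is orthogonally similar to one with constant diagonal (a case of the Schur–Horn theorem [13]). The span of the last $M-r$ eigenvectors thus has an orthonormal basis whose variances all equal $m_{N-M+r}$. This proves (a).

The same bound shows that $\mathcal E_r$ is empty for all $r<\bar r$ when (5) is strict. Part (c) now follows from (a), (b) and Lemma 1. □

For $M=N$, condition (5) says that $\lambda_k,\dots,\lambda_N$ have mean at least $1$. This is the hypothesis missing in [1]. The proof there infers from $[A^TD^2A,C]=0$ that $A$ diagonalizes $C$, which need not hold when several $d_i$ vanish. For $M\le k$, condition (5) becomes $\lambda_N\ge1$, so a single small eigenvalue creates a suboptimal stable solution.

### 3.2 The solution selected from small random weights

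We now draw the initial matrix $A_0$ uniformly from the Stiefel manifold. Put $\Delta=\lambda_1-\lambda_N$.

**Theorem 2.** *Let $\beta=0$, and let the eigenvalues of $C$ be distinct and different from $1$.*

*(a) For almost every $A_0$, there are an integer $R=R(A_0)$ and a number $\delta_0(A_0)>0$ with the following property. For all $0<\delta,\epsilon<\delta_0$, the orbit starting from $A_0$ and $d_1=\dots=d_M=\delta$ converges to a point of $\mathcal E_R$.*

*(b) Let $r<M$, $r\le N-3$ and $j\ge1$. Then*

$$\Pr(R=r)\le\binom Mr\exp\Big(-\frac{(N-r-2)(M-r)(m_r-1)^2}{4\Delta^2}\Big)\quad\text{if }m_r>1,\tag{7}$$

$$\Pr(R\ge r+j)\le3^M\exp\Big(-\frac{(N-r-2)\,j\,(1-m_r)^2}{4\Delta^2}\Big)\quad\text{if }m_r<1.\tag{8}$$

*(c) Let $N\to\infty$ with $M/N\to\alpha\in[0,1]$ and $\lambda_1$ bounded. Suppose that the eigenvalue distribution converges weakly to a law that gives positive mass to $[0,1)$. Let $\lambda(x)$ be the nonincreasing quantile function of this law, and put*

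$$m(x)=\frac1{1-x}\int_x^1\lambda(y)\,dy,\qquad\rho=\inf\{x\in(0,1):m(x)\le1\}.$$

*For every $\xi>0$, there is $c>0$ such that, for large $N$,*

$$\Pr\big(\,|R/N-\min(\alpha,\rho)|>\xi\,\big)\le e^{-cN^2}.$$

*If $\alpha<\rho$, then $R=M$ with probability at least $1-e^{-c'N}$ for some $c'>0$ and all large $N$. In that event the limit is an exact ML solution.*

We use concentration on $SO(n)$, $n\ge3$ [14, Section 4.4.2]. If $F$ is $K$-Lipschitz for the geodesic distance of the Frobenius metric, then under Haar measure

$$\Pr(F-\mathbb EF\ge t)\le\exp\big(-(n-2)t^2/(8K^2)\big).\tag{9}$$

Let $V_r=\operatorname{span}(u_{r+1},\dots,u_N)$, and let $b_1,\dots,b_j$ be a uniform orthonormal frame in $V_r$. We can write $\sum_i b_i^TCb_i=\operatorname{Tr}(\Pi H)$. Here $\Pi$ is a projection of rank $j$, and $H=O^T(C|_{V_r})O$ with $O$ uniform in $SO(N-r)$. This function of $O$ has mean $jm_r$. Its squared gradient norm is $\|[\Pi,H]\|_F^2=2\|\Pi H(I-\Pi)\|_F^2\le j\Delta^2/2$. Hence, for either sign,

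$$\Pr\Big(\pm\Big(\frac1j\sum_ib_i^TCb_i-m_r\Big)\ge t\Big)\le\exp\Big(-\frac{(N-r-2)jt^2}{4\Delta^2}\Big).\tag{10}$$

*Proof of Theorem 2.* We construct a race that defines $R$, show that the iteration follows it, and estimate its length.

**Step 1: the rotation caused by one unit.** Let $b\in V_r$ be a unit vector with $b^Tu_{r+1}\ne0$. The curve $b(\tau)=e^{\tau C}b/|e^{\tau C}b|$ solves Oja's equation $b'=Cb-(b^TCb)b$ [15]. Define orthogonal matrices $U_\tau=U_\tau(b)$ by

$$\frac{dU_\tau}{d\tau}=[C,b(\tau)b(\tau)^T]\,U_\tau,\qquad U_0=I.\tag{11}$$

They preserve $V_r$ and satisfy $U_\tau b=b(\tau)$. The variance $b(\tau)^TCb(\tau)$ is nondecreasing, and $b(\tau)\to\pm u_{r+1}$ exponentially fast. Hence $U(b)=\lim_{\tau\to\infty}U_\tau(b)$ exists, and it maps $V_r\cap b^\perp$ onto $V_{r+1}$. Note that $U(\pm u_{r+1})=I$.

If $a\perp b$ and $a(\tau)=U_\tau a$, then $a'=-(b^TCa)b$ along the curve. Therefore $(a^TCa)'=-2(b^TCa)^2$, and

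$$(U(b)a)^TC\,(U(b)a)\le a^TCa.\tag{12}$$

The map $b\mapsto U(b)$ is real analytic. To see this, write

$$b(\tau)b(\tau)^T=\frac{e^{\tau C}bb^Te^{\tau C}}{b^Te^{2\tau C}b},$$

and let $b$ vary in a small neighborhood in the complexification of $V_r$. The number $e^{-2\tau\lambda_{r+1}}b^Te^{2\tau C}b$ stays away from zero, uniformly in $\tau\ge0$. The coefficient in (11) is thus holomorphic in $b$ and decays exponentially, uniformly on the neighborhood. So $U(b)$ is a uniform limit of holomorphic functions.

**Step 2: the race.** At stage $0$ all units are dormant, with vectors $a_j^{(0)}$ given by $A_0$ and with $x_j^{(0)}=1$. At stage $r$, the $M-r$ dormant units have orthonormal vectors $a_j^{(r)}\in V_r$ and numbers $x_j^{(r)}>0$. Their speeds are

$$g_j^{(r)}=(a_j^{(r)})^TCa_j^{(r)}-1.$$

If $r=M$ or all speeds are negative, stop and set $R=r$. Otherwise, the *winner* $i$ is the unit of positive speed that minimizes $x_i^{(r)}/g_i^{(r)}$. Call this minimum $T_r$. The winner becomes active, and the other dormant units receive

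$$a_j^{(r+1)}=U(a_i^{(r)})\,a_j^{(r)},\qquad x_j^{(r+1)}=x_j^{(r)}-T_rg_j^{(r)}.\tag{13}$$

We claim that, almost surely, no speed vanishes, no $a_j^{(r)}$ is orthogonal to $u_{r+1}$, and each winner is unique. Uniqueness ensures $x_j^{(r+1)}>0$.

It suffices to prove the claim for each of the finitely many *prescribed* sequences of winners $i_1,\dots,i_r$. For such a sequence, apply (13) with $T_s=x^{(s)}_{i_{s+1}}/g^{(s)}_{i_{s+1}}$, regardless of signs. Put $b_s=a^{(s)}_{i_{s+1}}$.

Given one vector of a uniform frame, the others form a uniform frame in its orthogonal complement. By induction, $b_0,\dots,b_{r-1}$ and the dormant frame at stage $r$ are independent. Each $b_s$ is uniform on the sphere of $V_s$, and the frame is uniform in $V_r$. The first two degeneracies thus have probability zero.

A tie between $i$ and $j$ requires

$$\Phi:=x_i^{(r)}g_j^{(r)}-x_j^{(r)}g_i^{(r)}=0.$$

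Invert the rotations in (13) and clear the denominators $g^{(s)}_{i_{s+1}}$. By Step 1, $\Phi$ becomes an analytic function of $(b_0,\dots,b_{r-1},a_i^{(r)},a_j^{(r)})$ on the set where all $b_s^Tu_{s+1}\neq0$. Every connected component of this set contains a point with

$$b_s=\pm u_{s+1},\qquad a_i^{(r)}=\pm u_{r+1},\qquad a_j^{(r)}=\pm u_{r+2}.$$

At such a point, all rotations equal $I$ and the denominators are $\lambda_{s+1}-1\ne0$. The speeds do not depend on the stage, so $x_i^{(r)}=1-g_i^{(r)}\sum_{s<r}T_s$, and likewise for $j$. Hence $\Phi=\lambda_{r+2}-\lambda_{r+1}\ne0$. The zero set of $\Phi$ is therefore null, which proves the claim.

**Step 3: the iteration follows the race.** Fix $A_0$ outside the null set of Step 2, and fix any sequence $(\delta,\epsilon)\to(0,0)$. The symbol $o(1)$ refers to this sequence. Constants $c,K$ may depend on $C$ and $A_0$. We assign time $t=n\epsilon$ to the $n$-th iterate, and write $\int$ for $\epsilon$ times a sum over iterates.

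Put $\ell=\ln(1/\delta)$. We show by induction that, for each $r\le R$, there are times $t_r$ at which:

- for $s\le r$, the $s$-th winner is within $o(1)$ of $(\pm u_s,\sqrt{1-1/\lambda_s})$, and $\lambda_s>1$;
- each dormant unit has $a_j=a_j^{(r)}+o(1)$ and $\ln d_j=-(x_j^{(r)}+o(1))\ell$.

This holds with $t_0=0$. Assume that it holds at stage $r$.

*The active units.* Let $z$ be the distance of the active variables from the equilibrium above, measured in the coordinates of (4) for a model with $r$ units. For $r=0$, set $z=0$. Let $w$ be the sum of $d_j^2$ over the dormant units.

Split $P=P_1+P_2$ into its active and dormant parts. Then $[C,P_1]=O(z)$ and $[C,P_2]=O(w)$. If $a$ is the vector of the $s$-th winner, then $P_2a=0$, and so

$$[C,P_2]a=-P_2(C-\lambda_sI)a=O(wz).$$

By Duhamel's formula, the presence of $P_2$ changes one update of the active variables by $O(\epsilon wz)$. Without $P_2$, all multipliers (4) lie in $(0,1-2c\epsilon]$ for some $c>0$, and the nonlinear remainder is $O(\epsilon z^2)$. For small $z$, we obtain

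$$z(t+\epsilon)\le\big(1-c\epsilon+K\epsilon w(t)\big)z(t).\tag{14}$$

If $r=M$, then $w=0$ and $z\to0$, as required. Assume now that $r<M$.

*The waiting phase.* Write $g_j=g_j^{(r)}$ and $g_*=\min_j|g_j|>0$. Fix a small $\eta>0$, independent of $\delta$ and $\epsilon$. Let $t'\le\infty$ be the first time after $t_r$ at which some dormant $d_j\ge\eta$. Up to this time, all dormant $d_j\le2\eta$. By (14), $z$ decays exponentially and $\int_{t_r}^{t'}z=o(1)$. Since $[C,P]=O(z+w)$,

$$|a_j(t)-a_j^{(r)}|\le o(1)+K\int_{t_r}^tw.\tag{15}$$

The growth rate $G_j(t)=\epsilon^{-1}\ln\big(d_j(t+\epsilon)/d_j(t)\big)$ equals $\theta_j-1+O(w+\epsilon)$. Suppose that $|G_j-g_j|\le g_*/2$ for all dormant $j$ at all times in $[t_r,t)$. Each $d_j$ then grows or decays geometrically, so

$$\int_{t_r}^td_j^2\le K\big(d_j(t_r)^2+d_j(t)^2\big).\tag{16}$$

With (15), this gives $|G_j(t)-g_j|\le o(1)+Kw(t)$. The constant does not depend on $\eta$, so the bound is below $g_*/2$ if $\eta$ is small. By induction on $t$, these estimates hold up to $t'$. Summing the rates yields, uniformly in $t$,

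$$\ln d_j(t)=-(x_j^{(r)}+o(1))\ell+(g_j+o(1))(t-t_r)+O(1).\tag{17}$$

If $r=R$, all $g_j$ are negative. Then $t'=\infty$, and both $z$ and $w$ tend to zero. By (15) and (16), the dormant variances stay below $1$. The limit lies in $\mathcal E_R$, as required.

If $r<R$, let $i$ be the winner. By (17), $t'-t_r=(T_r+o(1))\ell$, and

$$\ln d_j(t')=-(x_j^{(r+1)}+o(1))\ell\qquad\text{for dormant }j\ne i.$$

Since $x_j^{(r+1)}>0$, the unit that reaches $\eta$ is $i$.

*The transition phase.* Fix $T>0$. Growth rates are bounded, so (14) and (16) show that $z+\sum_{j\ne i}d_j^2$, summed over dormant units, has supremum and integral $o(1)$ on $[t_r,t'+T]$.

Put $\tau(t)=\frac12\int_{t_r}^td_i^2$. By (16), $\tau\le K+T$ on this interval. Each update multiplies all vectors by $\exp(\Delta\tau\,[C,a_ia_i^T]+E)$. Here the increment $\Delta\tau$ is at most $\epsilon$, and the norms of the errors $E$ sum to $o(1)$. This is a consistent one-step scheme for the system $da_j/d\tau=[C,a_ia_i^T]a_j$ on a bounded $\tau$-interval. The discrete Gronwall inequality gives, for $i$ and every other dormant $j$,

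$$a_j(t)=U_{\tau(t)}(a_i^{(r)})\,a_j^{(r)}+o(1)\qquad(t_r\le t\le t'+T).\tag{18}$$

By Step 1, $\theta_i(t)\ge1+g_*-o(1)$, which exceeds $1/(1-\eta^2)$ for small $\eta$. The map (2) is increasing in $d_i$, so $d_i\ge\eta$ on $[t',t'+T]$. Hence $\tau(t)\ge\eta^2(t-t')/2$.

On the second half of $[t',t'+T]$, equation (18) thus puts $a_i$ near $\pm u_{r+1}$ and each other dormant $a_j$ near $a_j^{(r+1)}$. In particular, $\theta_i$ is near $\lambda_{r+1}\ge1+g_*$. We compare (2) from above and below with the scalar recursions for constant values of $\theta_i$ near $\lambda_{r+1}$. This puts $d_i(t'+T)$ near $\sqrt{1-1/\lambda_{r+1}}$.

All these errors vanish if we first pass to the limit along the sequence and then let $T\to\infty$. By a diagonal argument, they still vanish if $T\to\infty$ slowly enough along the sequence. We may also require $T=o(\ell)$, so that each $\ln d_j$ changes by $o(\ell)$. Then $t_{r+1}=t'+T$ completes the induction. The sequence $(\delta,\epsilon)$ was arbitrary, so (a) follows.

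**Step 4: the length of the race.** The dormant frame in the actual race need not be uniform, because its members have lost all previous rounds. We avoid this bias by a union bound over *sets* of winners.

For a set $S$ of $r$ units, run the race with only these units. Let $\mathcal G_S$ be the event that all of them become active. This event and the resulting rotations depend only on the initial vectors in $S$. On $\mathcal G_S$, apply these rotations to the other initial vectors, and call the results $a_l^S$, $l\notin S$. Conditionally on the vectors in $S$, they form a uniform frame in $V_r$.

A unit has no effect on the others until it wins. If the first $r$ winners of the full race form the set $S$, then they win the restricted race in the same order. In that case $\mathcal G_S$ holds and $a_l^{(r)}=a_l^S$.

If $R=r<M$, all $M-r$ dormant variances at stage $r$ are below $1$. Applying (10) for each of the $\binom Mr$ sets $S$ gives (7).

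If $R\ge r+j$, let $J$ consist of the $j$ winners that follow the first $r$. Each has variance above $1$ when it wins. By (12), each already had variance above $1$ at stage $r$. There are at most $3^M$ disjoint pairs $(S,J)$, and (10) gives (8).

**Step 5: the limit $N\to\infty$.** The function $m$ is continuous and nonincreasing, and $m_{\lfloor xN\rfloor}\to m(x)$ for $x<1$. The mass on $[0,1)$ ensures $\rho<1$.

By definition, $m(x)>1$ for $x<\rho$. We also have $m(x)<1$ for $x>\rho$. Otherwise $m=1$ on $(\rho,x]$, which forces $\lambda=1$ almost everywhere there. Then $\lambda\le1$ on $(x,1)$, with strict inequality on a set of positive measure. This contradicts $m(x)=1$.

For $r\le(\min(\alpha,\rho)-\xi)N$, the quantities $m_r-1$, $(M-r)/N$ and $(N-r-2)/N$ are bounded below by a positive constant. Summing (7) bounds the lower tail by $e^{-cN^2}$.

The upper tail is empty for large $N$ if $\alpha\le\rho$ or $\rho+\xi\ge1$. Otherwise, use (8) with $r=\lfloor(\rho+\xi/2)N\rfloor$ and $j=\lfloor\xi N/2\rfloor$.

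Finally, if $\alpha<\rho$, then (7) gives $\Pr(R=r)\le(Me^{-cN})^{M-r}$ for every $r<M$. Summation proves the last claim. □

Let $\kappa$ be the mass of the limiting law above $1$, and suppose $\kappa>0$. Then $m(\kappa)<1$, so $\rho<\kappa$. Theorem 2 thus gives a sharp transition at $\alpha=\rho$. Below it, learning finds the exact ML solution. Above it, learning misses a number of components proportional to $N$. For $M=N$, Theorem 1 shows that the smallest rank of any stable equilibrium is $\rho N+o(N)$, and this is the rank selected.

The stopping rule also has a statistical meaning. In probabilistic PCA with $r$ factors, $m_r$ is the ML estimate of the noise variance [16]. Up to $o(N)$ components, geodesic learning stops at the first rank where this estimate falls to $\sigma^2$, unless it runs out of units earlier.

### 3.3 Initial weights that are not small

The next result holds for a fixed learning constant, and for initial weights that do not shrink with $N$.

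**Theorem 3.** *Let $\beta=0$, $N\ge3$ and $0<\gamma<1$. Let $A_0$ be uniform, and let $d(0)\in B$ be deterministic.*

*(a) Suppose that $0<|d_i(0)|\le\gamma/(3\Lambda)$ for all $i$. If $m_0\le1-\gamma$, then $W\to0$ with probability at least $1-M\exp(-(N-2)\gamma^2/(16\Lambda^2))$. If $m_0\ge1+\gamma$, the limit is nonzero with at least the same probability.*

*(b) There are $c>0$ and $N_0$, depending only on $\gamma,\Lambda,\epsilon$, with the following property. If $N\ge N_0$ and at most $cN$ eigenvalues exceed $1-\gamma$, then for every $M\le N$ and every $d(0)\in B$, we have $W\to0$ with probability at least $1-e^{-cN}$.*

*Proof.* We first show that $W\to0$ as soon as

$$\max_i\theta_i\le1-\gamma/2,\qquad\max_i|d_i|\le\gamma/(3\Lambda).\tag{19}$$

In operator norm, $\|[Y,C]\|\le\Lambda\|Y\|$. One update therefore changes each $\theta_i$ by at most $\frac12\epsilon\Lambda^2\max_jd_j^2$. While all $\theta_i\le1-\gamma/4$, each $|d_i|$ is multiplied by at most $1-\epsilon\gamma/4$. The total change of $\theta_i$ is then at most

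$$\frac{\epsilon\Lambda^2}2\cdot\frac{\gamma^2}{9\Lambda^2}\cdot\frac4{\epsilon\gamma}<\frac\gamma4.$$

So the bound $\theta_i\le1-\gamma/4$ persists, and $d\to0$.

For (a), apply (10) with $r=0$, $j=1$ and $t=\gamma/2$, replacing $\Delta$ by its upper bound $\Lambda$. In the first case, (19) holds initially with the stated probability. In the second, all $\theta_i\ge1+\gamma/2>1/(1-d_i^2)$ with that probability. Then $L<0$ initially, whereas $L=0$ at $W=0$.

For (b), choose $n_0$ with $(1-\epsilon\gamma/2)^{n_0}\le\gamma/(3\Lambda)$. Let $\Pi$ project onto the eigenvectors whose eigenvalues exceed $1-\gamma$. Then $\theta_i\le1-\gamma+\Lambda|\Pi a_i|^2$. Condition (19) therefore holds after $n_0$ steps, provided that

$$|\Pi a_i(n)|^2\le\gamma/(2\Lambda)\qquad(i\le M,\ n\le n_0).\tag{20}$$

The signs of the rows are irrelevant, so we may take $Q_0$ uniform in $SO(N)$. For two states we have

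$$\|P-\tilde P\|_F\le2\|Q-\tilde Q\|_F+2|d-\tilde d|,\qquad|\theta-\tilde\theta|\le2\Lambda\|Q-\tilde Q\|_F.$$

The exponential is $1$-Lipschitz on skew matrices in Frobenius norm. Hence one update has a Lipschitz constant independent of $M$ and $N$. For $n\le n_0$, the map $Q_0\mapsto a_i(n)$ is thus $K$-Lipschitz, with $K=K(\gamma,\Lambda,\epsilon)$.

Negate row $i$ and one other row of $Q_0$. This preserves Haar measure, leaves $P$ and $d$ unchanged at all times, and negates $a_i(n)$. Hence $\mathbb Ea_i(n)=0$. Integrating (9) gives $\mathbb E(u^Ta_i(n))^2\le16K^2/(N-2)$ for every unit vector $u$. It follows that

$$\mathbb E|\Pi a_i(n)|^2\le48K^2c.$$

Choose $c$ so that this is at most $\gamma/(8\Lambda)$. Applying (9) to $|\Pi a_i(n)|$ shows that (20) fails with probability at most

$$M(n_0+1)\exp\big(-(N-2)\gamma/(64\Lambda K^2)\big).$$

Decreasing $c$ if necessary proves (b). □

### 3.4 A rule that reaches the ML solution for all data

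The failures above occur because a unit with $d_i=0$ no longer contributes to the rotation (1). A positive $\beta$ keeps its weight $\nu_i$ positive. It uses only the variances $\theta_i$, which rule (2) already computes.

**Theorem 4.** *Let $0<\beta\le1/(2\Lambda)$. For every $C$, every $M\le N$ and almost every initial point, the iteration (1, 2) converges to a global minimum of the original, unconstrained negative log-likelihood $L$. If the eigenvalues are distinct and different from $1$, the convergence is eventually geometric.*

*Proof.* By Lemma 1, almost every orbit converges to a second-order point of $L_\beta$. All $\nu_i$ are positive. By Lemma 2, after relabeling, $Ca_i=\lambda_ia_i$ and $d_i^2=1-1/\max(\lambda_i,1)$ for $i\le M$. This point lies in $\mathcal E_{\bar r}$, so it minimizes $L$.

Under the last assumption, $\nu_1>\dots>\nu_M>0$, and all multipliers (4) lie in $(0,1)$. □

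The added term introduces no bias, so $\beta$ does not have to be decreased during learning.

## 4 Examples

*Two units.* Take $M=N=2$ and $C=\operatorname{diag}(1.5,\,0.1)$, which satisfies the assumptions of [1]. The ML solution has rank one. Let $A$ be the rotation through $45^\circ$, and let $d=0$. Then $\theta_1=\theta_2=0.8$, so this equilibrium is stable by Theorem 1. By (19), every nearby orbit has $W\to0$.

*A flat spectrum.* Take $\lambda_i=3(N-i+\frac12)/N$. The limiting law is uniform on $[0,3]$, so $m(x)=\frac32(1-x)$, $\rho=\frac13$ and $\kappa=\frac23$. Learning from small weights is exact with high probability when $\alpha<\frac13$. For $M=N$, it finds asymptotically half of the components of the ML solution.

*A spiked covariance.* Let $C$ be $\lambda I$ plus a positive semidefinite matrix of bounded rank and bounded norm. If $\lambda>1$, Theorem 1 gives convergence to the ML solution from almost every initial point. If $\lambda<1$, Theorem 3(b) gives $W\to0$ with probability tending to one. This holds however large the fixed spikes are, and for every $M$.

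In all three examples, the rule of Theorem 4 reaches the ML solution from almost every initial point.

## 5 Conclusion and future work

We classified the stable solutions of geodesic ML learning in Gaussian-Gaussian RBMs and found the threshold for global convergence. We also showed that the solution selected from small random weights is determined, to leading order, by the mean of the unlearned eigenvalues. A small change in the rotation rule removes all suboptimal stable solutions.

Three questions remain. When equality holds in (5), all stable equilibria are optimal, but we have not proved that almost every orbit converges to one. In Theorem 2, the threshold $\delta_0$ depends on $C$ and $A_0$ and is not quantified; the limiting rank for a general spectrum and a fixed initial scale is open. Finally, our results concern Gaussian hidden units, and it would be useful to know whether Gaussian-Bernoulli RBMs obey a similar stopping rule.
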